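# M-estimation based on quasi-processes beyond Lévy processes: shuffling a Markov path is efficient up to dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-process method estimates path-dependent expectations of a Lévy process from one trajectory by permuting its increments. We extend it to Markov additive processes, including diffusions and stochastic volatility models, whose increments are not exchangeable. The path is cut where its state meets itself and is then reassembled. If the state mixes exponentially and its Green kernel is locally square integrable, averaging over reassembled paths attains the nonparametric information bound for every bounded path functional. For elliptic diffusions on the $d$-dimensional torus, this efficiency holds if and only if $d\le3$; for $d\ge4$ no reassembly is possible. For discrete samples of such diffusions we give an explicit random permutation of the observations that uses no knowledge of the coefficients and attains the same variance when $d\le3$. The associated M-estimators are asymptotically normal and efficient.

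*Keywords:* M-estimation; quasi-process; Markov additive process; self-intersections; semiparametric efficiency; discrete observations.

*MSC2020:* **62M05**; 62G20, 60J55, 60G09.

## 1 Introduction

Ruin probabilities, option values and discounted dividends are expectations of functionals of a whole path, and they must often be estimated from a single trajectory. For a Lévy process, Shimizu and Shiraishi [18] proposed to permute the observed increments and to average the functional over the resulting *quasi-processes*. They proved consistency of the associated M-estimator, and derived normality from an assumed central limit theorem for the permutation average. They also suggested that the method could be adapted to stochastic volatility. Once the dynamics depend on a state, however, permuting increments destroys the law of the path. We determine what should replace the permutation, and when the replacement works.

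Let $E$ be a Polish space and let $(V_t,X_t)_{t\in\mathbb R}$ be the canonical càdlàg process in $E\times\mathbb R^q$ with $X_0=0$. The *piece* on $[s,t]$ is $(V_{s+r},X_{s+r}-X_s)_{0\le r\le t-s}$, and $\mathcal F_{s,t}$ is the $\sigma$-field it generates. Let $\vartheta_t$ be the shift $(V,X)\mapsto(V_{t+\cdot},X_{t+\cdot}-X_t)$. We assume that the law $\mathbb P$ is shift invariant, and that $\mathcal F_{-\infty,t}$ and $\mathcal F_{t,\infty}$ are conditionally independent given $V_t$. Thus $(V,X)$ is a stationary Markov additive process with state $V$. If $E$ is a point, $X$ is a Lévy process. If $X\equiv0$, we have a stationary Markov process.

Fix a horizon $S\ge1$. From the piece on $[0,T]$, with $T\to\infty$, we wish to estimate
$$
Pf:=\mathbb E f,\qquad \theta_0:=\arg\min_{\theta\in\Theta}Pf_\theta ,
$$
where $f$ and $f_\theta$ are functionals of the piece on $[0,S]$. An initial capital can be absorbed into the functional.

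**Our contribution.** Two pieces with the same initial and final states can be exchanged without changing any additive functional of the path, and hence without changing the likelihood. We therefore define the quasi-process as a draw from the conditional law of the path given its initial state and all its additive functionals.

On a finite state space this is the classical shuffle that preserves transition counts; see Diaconis and Freedman [5] and Kandel et al. [11]. Its use for estimation, and the benefit of crossing trajectories, appear in [10] and [3]. For one-dimensional Brownian motion, conditioning on local time was studied by Aldous [1] and Warren and Yor [21]. Recovery of a path from an occupation measure was studied by Pemantle et al. [15], and resampling of loop soups by Werner [22]. The case of main interest here is a state that never returns to a prescribed point, so that no regeneration is available.

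**Theoretical properties.** We prove four results.

1. If the Green kernel of $V$ is locally square integrable, the quasi-process forgets the observed order. Its conditional law converges to the true law started from $V_0$ (Theorem 3.1). This is a Hewitt–Savage law for Markov additive processes.
2. This qualitative fact implies efficiency. For every square-integrable $f$, the quasi-process average has the influence term given by the canonical gradient (Theorem 4.1 and Proposition 4.1).
3. The condition is sharp among Riesz kernels. If the Green kernel is comparable to $|v-w|^{\alpha-d}$, it holds exactly when $d<2\alpha$. Otherwise the quasi-process equals the observed path (Theorem 3.2). For diffusions, efficiency holds if and only if $d\le3$ (Corollary 5.1).
4. From $n$ observations of a diffusion with mesh $h$, a uniform random Eulerian rearrangement attains the same variance. Apart from a harmless lower bound on $h$, we need only $h\to0$ and $nh\to\infty$ when $d\le2$, and in addition $nh^2\to0$ when $d=3$ (Theorem 6.1).

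The closest efficiency results known to us are the following. Greenwood and Wefelmeyer [9] showed that the time average is efficient for functions of two consecutive states of a Markov chain. For longer windows it is generally not, and Schick and Wefelmeyer [16] constructed efficient corrections in discrete time. Nickl and Ray [13] obtained efficient Bayesian inference on the drift and invariant measure of periodic diffusions in dimension at most three. The local bootstrap [14] joins observations at nearby states in order to approximate sampling distributions. In our setting time is continuous, the functional is arbitrary, and a single resampling scheme is efficient for all functionals at once.

**Practical implications and future perspectives.** The estimator is an average over paths, as in ordinary Monte Carlo. It preserves positivity and order, and it can be minimized over a parameter without estimating a drift, a volatility or a jump measure. Only the dimension of the state $V$ matters. The dimension and the jump activity of $X$ are unrestricted.

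Section 2 defines the quasi-process. Section 3 proves its weak convergence, and Section 4 proves normality and efficiency. Section 5 gives examples, Section 6 treats discrete samples, and Section 7 concludes.

### Notation

- We write $\vartheta_tF=F\circ\vartheta_t$ and $\|F\|=\|F\|_{L^2(\mathbb P)}$. The map $t\mapsto\vartheta_tF$ is continuous in $L^2$. All $\sigma$-fields are augmented by null sets.
- $\pi$ is the law of $V_0$, and $\mathsf P_t$ is the semigroup of $V$.
- $d_{TV}$ is the total variation distance, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm on $L^2(\pi)$, and $\leadsto$ is convergence in law.
- Constants $c,C$ may change from line to line. They never depend on $T$, $n$, $h$ or $\delta$.

## 2 Contrast functions via quasi-processes

An *additive functional* is a family $A=(A_t)_{t\ge0}$ of real random variables such that $A_t$ is $\mathcal F_{0,t}$-measurable and $A_{s+t}=A_s+\vartheta_sA_t$ almost surely for each $s,t$. Examples are $u(V_t)-u(V_0)$, $X_t$, occupation times, stochastic integrals of functions of $V$, and sums over jumps.

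**Definition 2.1.** Let $\mathcal G_T=\sigma(V_0,\ A_T: A\text{ an additive functional})$. A *quasi-process* is a draw from the conditional law of the piece on $[0,T]$ given $\mathcal G_T$. Put
$$
\bar P_Tf=\frac1{T-S}\int_0^{T-S}\vartheta_tf\,dt,\qquad \widehat P_Tf=\mathbb E[\bar P_Tf\mid\mathcal G_T],\qquad \widehat\theta_T\in\arg\min_{\theta\in\Theta}\widehat P_Tf_\theta ,
$$
where the minimizer is chosen measurably.

Suppose that another stationary Markov additive law is equivalent to $\mathbb P$ on each $\mathcal F_{0,t}$, with density $L_t$. Then $\log(L_t/L_0)$ is additive, so $L_T$ is $\mathcal G_T$-measurable and the two laws have the same quasi-process. Hence $\widehat P_T$ is a statistic in any model of locally equivalent laws, for example a diffusion model with unknown drift. For a Lévy process, the law of the quasi-process is invariant under the permutations of [18].

Let $\mathcal M$ be the space of square-integrable additive functionals $M$ with $\mathbb E[M_t\mid V_0]=0$. These are martingales. We put $\langle M,M'\rangle_{\mathcal M}=\mathbb E[M_1M_1']$, so that $\mathbb EM_t^2=t\|M\|_{\mathcal M}^2$.

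We use two conditions.

**(A)** $\beta(t):=d_{TV}(\mathcal L(V_0,V_t),\pi\otimes\pi)\to0$, and for some $\gamma>0$ we have $\|\mathsf P_tu\|_{L^2(\pi)}\le Ce^{-\gamma t}\|u\|_{L^2(\pi)}$ whenever $\pi u=0$.

**(B)** $G(v,dw):=\int_0^1\mathsf P_t(v,dw)\,dt=g(v,w)\pi(dw)$, and there are Borel sets $U$ with $\pi(U)$ arbitrarily close to one and $\iint_{U\times U}g^2\,d\pi\,d\pi<\infty$.

Condition (B) is the classical second-moment condition for independent paths to intersect; compare [6, 7].

By (A) and the Markov property, functionals of pieces at distance $t$ have correlation at most $Ce^{-\gamma t}$. Hence, if $F_t$ is $\mathcal F_{t-S,t+S}$-measurable,
$$
\operatorname{Var}\int_0^TF_t\,dt\le CST\sup_t\operatorname{Var}F_t. \tag{2.1}
$$
Likewise $\operatorname{Var}\sum_kF_{\tau_k}\le C_{S,\ell}\sum_k\operatorname{Var}F_{\tau_k}$ for times $\tau_k$ spaced at least $\ell/2$ apart.

## 3 Weak convergence for quasi-processes

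### 3.1 Counting intersections

The following lemma serves both continuous and discrete observation. Let $\lambda$ be Lebesgue measure, or $h$ times counting measure on $h\mathbb Z$ with $h\le1$. Put $G_\lambda=\int_{[0,1]}\mathsf P_t\,\lambda(dt)$. For finitely many disjoint Borel cells $D\subset E$ of positive measure, put
$$
\kappa(v,w)=\sum_D\frac{1_D(v)1_D(w)}{\pi(D)},
$$
and let $\Pi$ be the orthogonal projection with kernel $\kappa$.

Let $I,J$ be intervals with $I$ of length at most one, $\lambda(I)>0$ and $\lambda(J)\ge1$. Let $F,F'$ be $\mathcal F_{0,S}$-measurable and bounded by one, and put $\bar F'(v)=\mathbb E[F'\mid V_0=v]$. For two paths $\omega,\omega'$ with states $V,V'$, define
$$
K_{I,J}(F,F')=\frac1{\lambda(I)\lambda(J)}\int_I\int_JF(\vartheta_s\omega)\,\kappa(V_s,V'_t)\,F'(\vartheta_t\omega')\,\lambda(dt)\lambda(ds),
$$
$$
\bar K_I(F,F')=\frac1{\lambda(I)}\int_IF(\vartheta_s\omega)\,(\Pi\bar F')(V_s)\,\lambda(ds).
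$$

**Lemma 3.1.** Assume (A). If $\omega,\omega'$ are independent with law $\mathbb P$, then
$$
\mathbb E|K_{I,J}(F,F')-\bar K_I(F,F')|^2\le\frac{C\,\|\Pi G_\lambda\Pi\|_{HS}^2}{\lambda(I)\lambda(J)}.
$$

*Proof.* We have $\bar K_I=\mathbb E[K_{I,J}\mid\omega]$. Put $u=\lambda(I)^{-1}\int_I\kappa(V_s,\cdot)\lambda(ds)\ge0$. Split $J$ into at most $3\lambda(J)$ consecutive intervals $J'$ of length one, the last possibly shorter. The contribution of $J'$ to $\lambda(J)K_{I,J}$ is at most $\int_{J'}u(V_t')\lambda(dt)$ in absolute value. Given $\omega$, its second moment is therefore at most $4\langle u,G_\lambda u\rangle_\pi$. By (A),
$$
\operatorname{Var}(K_{I,J}\mid\omega)\le C\lambda(J)^{-1}\langle u,G_\lambda u\rangle_\pi .
$$

Let $\tilde g\ge0$ be the kernel of $\Pi G_\lambda\Pi$. Then $\langle u,G_\lambda u\rangle_\pi$ is the average of $\tilde g(V_s,V_{s'})$ over $I^2$, so
$$
\mathbb E\langle u,G_\lambda u\rangle_\pi\le\frac1{\lambda(I)}\iint\{\tilde g(v,w)+\tilde g(w,v)\}\,\pi(dv)G_\lambda(v,dw).
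$$
The integrand is constant on products of cells and vanishes elsewhere. We may thus replace $G_\lambda(v,dw)$ by $\tilde g(v,w)\pi(dw)$, and the double integral is at most $2\|\Pi G_\lambda\Pi\|_{HS}^2$. ∎

### 3.2 The quasi-process forgets the observed order

**Theorem 3.1.** Assume (A) and (B). For every $F\in L^2(\mathcal F_{0,S})$,
$$
\mathbb E[F\mid\mathcal G_T]\longrightarrow\mathbb E[F\mid V_0]\quad\text{in }L^2 .
$$
In particular, the conditional law of the quasi-process on $[0,S]$ converges weakly, in probability, to the law of the process started from $V_0$.

*Proof.* It suffices to take a Borel functional $b$ with $|b|\le1$ and $\mathbb E[b\mid V_0]=0$, and to show that $\mathbb E[Zb]\to0$, where $Z=\operatorname{sign}\mathbb E[b\mid\mathcal G_T]$.

The variable $Z$ is almost surely a Borel function of $V_0$ and countably many $A_T$. For each of these $A$, fix Borel versions of $A_t$ for $t\le1$. Define $A$ on a longer piece by cutting it into unit pieces from the left and adding. Then $Z$ is defined on every path, and we may take $|Z|\le1$.

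*Step 1: a law with two prescribed intersections.* Fix $0<\eta\le1$ and let $T$ be large. Consider the four windows
$$
[0,S+1],\qquad[T/5,2T/5],\qquad[3T/5,4T/5+S],\qquad[T-1,T].
$$
The three gaps between them have length at least $T/6$. Write $\beta=\beta(T/6)$.

Let $\Lambda$ be the law of four independent stationary pieces on the windows. A *bridge* is a regular conditional law of a stationary piece given its initial and final states $(v,w)$. We choose it to be carried by pieces from $v$ to $w$ for every $(v,w)$. Let $\mathsf B$ be the kernel that fills the gaps with independent bridges. The Markov property gives
$$
d_{TV}(\Lambda\mathsf B,\mathbb P)\le3\beta \quad\text{on the piece }[0,T].\tag{3.1}
$$

Let $s=(s_1,\dots,s_4)$ be uniform on the box
$$
I_1\times I_2\times I_3\times I_4=[0,\eta]\times[T/5,2T/5]\times[3T/5,4T/5]\times[T-\eta,T].
$$
Draw $x,y$ independently from $\pi$. Draw the four window pieces independently from their stationary laws conditioned, respectively, on
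$$
V_{s_1}=x,\qquad V_{s_2}=y,\qquad V_{s_3}=x,\qquad V_{s_4}=y,
$$
and fill the gaps using $\mathsf B$. Let $\mathbb Q_s$ be the law of the resulting path $\omega$ given $s$, and let $\mathbb Q$ be the law of $(s,\omega)$.

Cut $\omega$ at $s_1,\dots,s_4$ into pieces $\omega_1,\dots,\omega_5$. By the Markov property in each window, these are conditionally independent given $(x,y)$ under $\mathbb Q_s$. The first and last are stationary pieces conditioned to end at $x$ and to start at $y$. Each middle piece consists of two independent stationary pieces joined by a bridge. Its law is therefore within $\beta$ of the stationary law of a piece of the same duration.

*Step 2: exchanging two pieces.* Both $\omega_2$ and $\omega_4$ run from $x$ to $y$. Let $\omega^*$ be the concatenation $\omega_1\omega_4\omega_3\omega_2\omega_5$. Its cutting times are
$$
s^*=(s_1,\ s_1+s_4-s_3,\ s_1+s_4-s_2,\ s_4).
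$$
The map $s\mapsto s^*$ is a measure-preserving involution. Since $|s_1+s_4-T|\le1$, the point $s^*$ lies in the box except with probability $O(1/T)$.

When it does, compare the law of $\omega^*$ under $\mathbb Q_s$ with $\mathbb Q_{s^*}$. Both are conditional products over $(x,y)\sim\pi\otimes\pi$, and their outer factors agree. Each middle piece determines $(x,y)$, so the mean distance between its two conditional laws equals the distance between its two unconditional laws. This is at most $2\beta$. Consequently, under $\mathbb Q$,
$$
d_{TV}\big(\mathcal L(s^*,\omega^*),\mathcal L(s,\omega)\big)\le6\beta+O(1/T).\tag{3.2}
$$

*Step 3: the exchange preserves $Z$.* By Lebesgue decomposition, there is a Borel set $O_t$ with $(\pi\otimes\pi)(O_t)\ge1-\beta(t)$ on which $\pi\otimes\pi\ll\mathcal L(V_0,V_t)$. Under $\mathbb Q_s$, adjacent windows are independent and stationary. So, with probability at least $1-3\beta$, the endpoints of each gap lie in the set $O_t$ corresponding to its length.

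Restricted to this event, the law of any stretch formed by two adjacent windows and their gap is absolutely continuous with respect to the stationary law. Every interval of length at most one lies in such a stretch. The additivity identities thus hold almost surely on this event within any fixed interval of length at most one.

Take a common refinement of the unit partition of $[0,T]$ and the unit partitions of the five pieces. We obtain $A(\omega)=\sum_iA(\omega_i)$ for all our countably many $A$, with probability at least $1-3\beta$. By (3.2), the same identity holds for $\omega^*$ with probability tending to one. The two paths have the same five pieces and the same initial state, so $\mathbb Q(Z(\omega^*)\ne Z(\omega))\to0$.

Moreover $b(\vartheta_{s_1}\omega^*)=b(\vartheta_{s_3}\omega)$. Another application of (3.2) gives
$$
\mathbb E_{\mathbb Q}[Z\,\vartheta_{s_1}b]=\mathbb E_{\mathbb Q}[Z\,\vartheta_{s_3}b]+o(1).\tag{3.3}
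$$

*Step 4: return to $\mathbb P$.* Choose $U$ as in (B) with $\pi(U^c)\le\varepsilon$. For $F,F'$ as in Lemma 3.1, define a signed measure on the pieces in windows 1 and 3 by
$$
m(\Phi)=\mathbb E_{\mathbb Q}[\Phi\,1_U(x)\,\vartheta_{s_1}F\,\vartheta_{s_3}F'].
$$
Take finite partitions of $U$ that increase to its Borel $\sigma$-field. Their projections $\Pi_j$ converge strongly to multiplication by $1_U$, and $\|\Pi_jG\Pi_j\|_{HS}\le\|g\|_{L^2(U\times U)}$. Let $K^j$ be the corresponding versions of $K_{I_1,I_3}(F,F')$.

Let $\Phi=\Phi_1\Phi_3$ be a product of bounded functions of the two windows. Then $\mathbb E_\Lambda[\Phi K^j]$ is the average over $(s_1,s_3)$ of
$$
\big\langle\mathbb E[\Phi_1\vartheta_{s_1}F\mid V_{s_1}=\cdot],\ \Pi_j\mathbb E[\Phi_3\vartheta_{s_3}F'\mid V_{s_3}=\cdot]\big\rangle_\pi ,
$$
and so it converges to $m(\Phi)$. Lemma 3.1 now gives
$$
\Big|m(\Phi)-\mathbb E_\Lambda\Big[\Phi\,\frac1\eta\int_0^\eta\vartheta_rF\,(1_U\bar F')(V_r)\,dr\Big]\Big|\le\frac{C\|g\|_{L^2(U\times U)}}{\sqrt{\eta T}}\,\|\Phi\|_\infty
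$$
for all finite sums of products $\Phi$. These include the simple functions of a generating algebra, so the bound holds for all bounded measurable $\Phi$. The same estimate, with $F=F'=1$, holds for windows 4 and 2. The two pairs of windows are independent under $\mathbb Q$.

In (3.3), replace $Z$ by $\mathsf BZ$, which is a function of the four windows. Insert the factor $1_U(x)1_U(y)$ at a cost of at most $2\varepsilon$. Apply the last estimate with $(F,F')=(b,1)$ on the left and with $(F,F')=(1,b)$ on the right. Since $\bar b=0$, and by (3.1),
$$
\limsup_{T\to\infty}\Big|\mathbb E\Big[Z\,\frac1\eta\int_0^\eta\vartheta_rb\,dr\Big]\Big|\le6\varepsilon .
$$
Hence $\limsup_T\mathbb E[Zb]\le6\varepsilon+\sup_{r\le\eta}\|\vartheta_rb-b\|$. Let $\varepsilon$ and $\eta$ tend to zero. ∎

### 3.3 Paths that cannot be shuffled

The next result rests on the classical capacity argument for the absence of double points [6]. We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with distance $|v-w|$.

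**Theorem 3.2.** Let $X\equiv0$, and let $V$ be a Feller process on $\mathbb T^d$ such that $\pi$ has a bounded density. Suppose that, for every $v$, $G(v,\cdot)\ll\pi$ and $G(v,dw)\ge c|v-w|^{\alpha-d}dw$, where $0<2\alpha\le d$. Then $\mathcal G_T=\mathcal F_{0,T}$, and so $\widehat P_T=\bar P_T$.

*Proof.* Fix $T$ and let $\mathcal R$ be the closure of $V([0,T])$. After entering an open ball of radius $r$, the process spends expected time at least $cr^\alpha$ in the doubled ball during the next unit of time. Its total expected time there up to time $T+1$ is $O(r^d)$. So the ball is entered with probability $O(r^{d-\alpha})$.

Covering the torus by $O(r^{-d})$ balls and using Fatou's lemma, we find that $\mathcal R$ almost surely has finite $\alpha$-dimensional Hausdorff measure. As $\alpha\le d-\alpha$, its $(d-\alpha)$-dimensional measure is finite too. By [12, Theorem 8.7], every probability measure on $\mathcal R$ then has infinite energy for the kernel $|v-w|^{\alpha-d}$.

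Fix a deterministic compact set $\mathcal R$ with this last property. Minimize the energy of the continuous kernel $k_m=\min(m,|v-w|^{\alpha-d})$ over probability measures on $\mathcal R$. By first variation, the potential of a minimizer is at least the minimal energy everywhere on $\mathcal R$. By weak compactness, the minimal energy tends to infinity with $m$.

Smoothing the minimizer, we obtain, for every $L$, a probability density $\phi$ with $G\phi\ge L$ on the closure of an open neighbourhood of $\mathcal R$. By the strong Markov property, the stationary process enters this neighbourhood before time $T$ with probability at most
$$
L^{-1}\mathbb E\int_0^{T+1}\phi(V_t)\,dt\le C(T+1)/L .
$$
Hence its closed range misses $\mathcal R$ almost surely. Since $G(v,\cdot)\ll\pi$, the closed range over $[\epsilon,T]$ misses $\mathcal R$ almost surely from every starting point and for every $\epsilon>0$.

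The Markov property at rational times now shows that the path is almost surely *simple*: the sets $\{V_{t-},V_t\}$ are disjoint for distinct $t$. It is also almost surely continuous at $T$.

Let $\omega,\omega'$ be two such paths with the same initial point, occupation measure and set of jumps. They have the same closed range $\mathcal R$, namely the support of the occupation measure. Define $\tau:\mathcal R\to[0,T]$ by $\tau(\omega(t))=\tau(\omega(t-))=t$, and define $\tau'$ likewise. Both maps are continuous by compactness.

The map $\tau'\circ\omega$ is continuous because the jumps agree. Its inverse is $\tau\circ\omega'$. It fixes $0$ and preserves Lebesgue measure, so it is the identity, and $\omega=\omega'$. Thus $V_0$ and countably many additive functionals separate the paths in a Borel set of full measure. The Lusin–Souslin theorem completes the proof. ∎

## 4 Main results for M-estimation

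### 4.1 Asymptotic normality

We first split a time average into an additive part and products of a centered past with a centered future. The construction combines Gordin's martingale approximation [8] with a projection over refining time partitions, as in the definition of the first chaos of a noise [19].

**Lemma 4.1.** Assume (A), and let $f\in L^2(\mathcal F_{0,S})$. There is a unique $M^f\in\mathcal M$ such that
$$
\langle M^f,M\rangle_{\mathcal M}=\lim_{T\to\infty}\operatorname{Cov}(\bar P_Tf,M_T)\qquad(M\in\mathcal M).\tag{4.1}
$$
Moreover, for every $\varepsilon>0$ there are $\ell\in(0,1]$ and finitely many pairs $(a_i,b_i)$ with the following properties. They are bounded by one, $a_i$ is $\mathcal F_{-S,0}$-measurable, $b_i$ is $\mathcal F_{0,\ell}$-measurable, $\mathbb E[a_i\mid V_0]=\mathbb E[b_i\mid V_0]=0$, and
$$
\limsup_{T\to\infty}\frac1{\sqrt T}\Big\|\int_0^{T-S}(\vartheta_tf-Pf)\,dt-M^f_T-\sum_i\sum_{k}\vartheta_{k\ell}(a_ib_i)\Big\|\le\varepsilon .\tag{4.2}
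$$
Here and below, $k$ ranges over the integers with $S+1\le k\ell\le T-S$.

*Proof.* We may assume $Pf=0$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{-\infty,t}]$. By (A), the integral $\xi=\int_{-S}^\infty\mathbb E_0\vartheta_rf\,dr$ converges in $L^2$. It is $\mathcal F_{-S,0}$-measurable by the Markov property. Put
$$
N_t=\int_{-S}^{t-S}\vartheta_rf\,dr+\vartheta_t\xi-\xi=\int_{-S}^\infty(\mathbb E_t-\mathbb E_0)\vartheta_rf\,dr .
$$
Then $N_t\in L^2(\mathcal F_{-S,t})$, $\mathbb E_0N_t=0$ and $N_{s+t}=N_s+\vartheta_sN_t$. Also
$$
\int_0^{T-S}\vartheta_tf\,dt=N_T+O_{L^2}(1).\tag{4.3}
$$

For $\ell=2^{-j}$, let $\mathcal H_\ell$ consist of the elements of $L^2(\mathcal F_{0,\ell})$ that are centered given $V_0$, and put $\psi_\ell=\mathbb E[N_\ell\mid\mathcal F_{0,\ell}]$. For $t\in\ell\mathbb N$, the sum $M_t^\ell=\sum_{0\le k<t/\ell}\vartheta_{k\ell}\psi_\ell$ is the orthogonal projection of $N_t$ onto $\bigoplus_{0\le k<t/\ell}\vartheta_{k\ell}\mathcal H_\ell$.

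These subspaces decrease as $\ell\downarrow0$. So $M_t^\ell$ converges in $L^2$, for each dyadic $t$, to a limit $M_t^f$. The limit is additive on dyadic times, and $\|M_t^f\|^2=t\|M_1^f\|^2$. It therefore extends by continuity to an element of $\mathcal M$. For $M\in\mathcal M$, the variable $M_1$ lies in all the subspaces with $t=1$. Hence $\mathbb E[N_1M_1]=\mathbb E[M_1^fM_1]$, and (4.3) gives (4.1).

Choose $\ell$ with $\|M_1^\ell-M_1^f\|\le\varepsilon/2$. By orthogonality, $\|\psi_\ell-M_\ell^f\|\le\varepsilon\sqrt\ell/2$.

Let $\mathbb E^-$ and $\mathbb E^+$ denote conditioning on $\mathcal F_{-S,0}$ and on $\mathcal F_{0,\ell}$. By the Markov property they commute, and their product is conditioning on $V_0$. The projection $(1-\mathbb E^-)(1-\mathbb E^+)$ fixes $N_\ell-\psi_\ell$. It maps a product $ab$ of a past and a future functional to
$$
(a-\mathbb E[a\mid V_0])(b-\mathbb E[b\mid V_0]).
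$$
Bounded products span a dense subspace of $L^2(\mathcal F_{-S,\ell})$. We can thus find pairs as in the statement with $\|N_\ell-\psi_\ell-\sum_ia_ib_i\|\le\varepsilon\sqrt\ell/2$; the bound one is obtained by rescaling and repeating terms.

The shifts of $N_\ell-M^f_\ell-\sum_ia_ib_i$ by multiples of $\ell$ are martingale differences of norm at most $\varepsilon\sqrt\ell$. Summing them and using (4.3) proves (4.2). ∎

The next bound does not depend on how far into the future the variables $H_k$ look. This is what turns weak convergence into efficiency.

**Lemma 4.2.** Let $a$ be $\mathcal F_{-S,0}$-measurable with $|a|\le1$ and $\mathbb E[a\mid V_0]=0$. Let $\tau_1<\dots<\tau_m$ be spaced at least $\ell/2$ apart, and let $H_k$ be $\mathcal F_{\tau_k,\infty}$-measurable with $|H_k|\le1$. Then $Y=\sum_k(\vartheta_{\tau_k}a)H_k$ satisfies
$$
\mathbb EY^2\le C\sum_k\mathbb EH_k^2,\qquad \mathbb E\exp\{Y^2/(Cm)\}\le2,
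$$
where $C$ depends only on $S/\ell$.

*Proof.* Split the indices into residue classes modulo $\lceil2S/\ell\rceil$. The $k$th term is centered given $\mathcal F_{\tau_k,\infty}$, and all later terms of its class are measurable with respect to this $\sigma$-field. Each class is therefore a martingale difference sequence in reverse order. Apply orthogonality and Azuma's inequality in each class. ∎

**Theorem 4.1.** Assume (A) and (B). For every $f\in L^2(\mathcal F_{0,S})$, the estimator $\widehat P_Tf$ is unbiased and
$$
\sqrt T(\widehat P_Tf-Pf)=\frac{M_T^f}{\sqrt T}+o_{L^2}(1)\ \leadsto\ N(0,\|M^f\|_{\mathcal M}^2).\tag{4.4}
$$

*Proof.* Unbiasedness follows from stationarity. Let $(a,b)$ be one of the pairs of Lemma 4.1, and let $t=k\ell$. By additivity, $\mathcal G_T$ is contained in the $\sigma$-field generated by $\mathcal F_{0,t}$ and the shift by $t$ of $\mathcal G_{T-t}$. Conditioning first on this larger $\sigma$-field and using the Markov property, we get
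$$
\mathbb E[\vartheta_t(ab)\mid\mathcal G_T]=\mathbb E[(\vartheta_ta)H_k\mid\mathcal G_T],\qquad H_k=\vartheta_t\,\mathbb E[b\mid\mathcal G_{T-t}].
$$
Lemma 4.2 and Theorem 3.1 give
$$
\Big\|\mathbb E\Big[\sum_k\vartheta_{k\ell}(ab)\,\Big|\,\mathcal G_T\Big]\Big\|^2\le C\sum_k\|\mathbb E[b\mid\mathcal G_{T-k\ell}]\|^2=o(T).
$$

Now condition (4.2) on $\mathcal G_T$. The term $M_T^f$ is unchanged, the products contribute $o(\sqrt T)$, and the error does not increase. Since $\varepsilon$ is arbitrary, the expansion follows. The normal limit is the central limit theorem for stationary ergodic martingale differences [2, Section 18]. ∎

### 4.2 Efficiency

Call $M\in\mathcal M$ a *score* of a model at $\mathbb P$ if the model contains laws $\mathbb P^T$ that satisfy (A) with common constants $C,\gamma$, and whose log-likelihood ratio on $\mathcal F_{0,T}$ is
$$
M_T/\sqrt T-\tfrac12\|M\|_{\mathcal M}^2+o_{\mathbb P}(1).
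$$
Call the model *nonparametric* if its scores contain a dense linear subspace of $\mathcal M$. Efficiency is meant in the sense of the convolution theorem [20, Section 3.11].

**Proposition 4.1.** Assume (A), and let $f$ be bounded. In a nonparametric model, the information bound for $Pf$ is $\|M^f\|^2_{\mathcal M}$. Every estimator whose error, multiplied by $\sqrt T$, equals $M_T^f/\sqrt T+o_{\mathbb P}(1)$ is regular and efficient.

*Proof.* Let $M$ be a score, and write $P^Tf$ for the mean of $f$ under $\mathbb P^T$. By (4.3), (4.1) and Le Cam's third lemma, $\sqrt T(\bar P_Tf-Pf)$ has under $\mathbb P^T$ a normal limit with mean $\langle M^f,M\rangle_{\mathcal M}$. Under the same laws, $\sqrt T(\bar P_Tf-P^Tf)$ is centered and, by (2.1), bounded in $L^2$. Hence
$$
\sqrt T(P^Tf-Pf)\to\langle M^f,M\rangle_{\mathcal M}.\tag{4.5}
$$
So $M^f$ is the canonical gradient, and the convolution theorem gives the bound. Le Cam's third lemma and (4.5) give regularity. ∎

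**Corollary 4.1.** Assume (A) and (B). Let $\Theta$ be a compact convex subset of a Euclidean space, and let $\theta_0$ be an interior point and the unique minimizer of $Pf_\theta$. Suppose that $f_\theta$ and its first two $\theta$-derivatives are uniformly bounded and uniformly Lipschitz in $\theta$, and that $\mathsf J=P\nabla^2f_{\theta_0}$ is positive definite. Then
$$
\sqrt T(\widehat\theta_T-\theta_0)\leadsto N(0,\mathsf J^{-1}\Omega\,\mathsf J^{-1}),\qquad\Omega_{jk}=\langle M^{\partial_jf_{\theta_0}},M^{\partial_kf_{\theta_0}}\rangle_{\mathcal M},
$$
and $\widehat\theta_T$ is efficient in every nonparametric model.

*Proof.* The map $\widehat P_T$ is integration against a probability measure. Theorem 4.1 and a finite net therefore give uniform convergence of the contrast and of its Hessian, and consistency follows. Taylor's formula gives
$$
\sqrt T(\widehat\theta_T-\theta_0)=-\mathsf J^{-1}\sqrt T\,\widehat P_T\nabla f_{\theta_0}+o_{\mathbb P}(1),
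$$
and (4.4) applies to each coordinate. The same argument applied to $P^Tf_\theta$, with (4.5), identifies the canonical gradient of $\theta_0$ as $-\mathsf J^{-1}M^{\nabla f_{\theta_0}}$. ∎

## 5 Examples

Suppose that $\mathsf P_t(v,dw)=p_t(v,w)\pi(dw)$. Since $\iint_{U\times U}p_t^2\,d\pi\,d\pi\le\sup_{U\times U}p_t$, Minkowski's inequality shows that (B) holds if, for sets $U$ of measure arbitrarily close to one,
$$
\sup_{U\times U}p_t\le C_Ut^{-\nu/2}\quad(0<t\le1)\qquad\text{for some }\nu<4.\tag{5.1}
$$

### 5.1 Stochastic volatility and discounted losses

Let the drift, diffusion coefficient and jump measure of $X$ be functions of $V$, with leverage allowed. Conditions (A) and (5.1) hold if $V$ is any of the following:

- an irreducible finite chain;
- a stationary Cox–Ingersoll–Ross process;
- a stationary Ornstein–Uhlenbeck process with nondegenerate noise in dimension at most three.

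This follows from their explicit transition densities. Theorem 4.1 thus covers Lévy processes, regime-switching risk processes, and the Heston and Bates models. The state $V$ is part of the observation. With continuous data, a scalar volatility is recovered from the quadratic variation of $X$.

No continuity of $f$ is needed. In particular, the theorem applies to the unsmoothed dividend reward of [18],
$$
f=\int_0^{\tau\wedge S}e^{-rt}1_{\{u+X_t\ge\theta\}}\,dt,
$$
where $\tau$ is the ruin time.

Infinite horizons can also be treated. Let $f=\sum_jf_j$, where $f_j$ is $\mathcal F_{0,j}$-measurable and $\sum_j\sqrt j\,\|f_j\|<\infty$, as for discounted bounded losses. By (2.1), $\sqrt T\|\widehat P_Tf_j-Pf_j\|\le C\sqrt j\,\|f_j\|$ for $j\le T/2$. By dominated convergence, the estimator $\sum_{j\le T/2}\widehat P_Tf_j$ satisfies (4.4) with $M^f=\sum_jM^{f_j}$.

### 5.2 The critical dimension

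Let $X\equiv0$, and let $V$ be the stationary solution of
$$
dV_t=\mu(V_t)\,dt+\sigma(V_t)\,dW_t\quad\text{on }\mathbb T^d,\tag{5.2}
$$
with $\mu,\sigma$ smooth and $\sigma$ invertible. The law $\pi$ has a smooth positive density. For $0<t\le1$,
$$
ct^{-d/2}e^{-C|v-w|^2/t}\le p_t(v,w)\le Ct^{-d/2}e^{-c|v-w|^2/t},\tag{5.3}
$$
$$
|\nabla_v\log p_t(v,w)|+|\nabla_w\log p_t(v,w)|\le C(t^{-1/2}+|v-w|/t).\tag{5.4}
$$
On $\mathbb R^d$, (5.3) and the bound on $\nabla_v$ are proved by Sheu [17]. They pass to the torus by summing over lattice translates. Indeed, by the Gaussian bounds, translates farther than $C(|v-w|+\sqrt t)$ contribute at most $Ct^{-1/2}p_t$ to the gradient. The bound on $\nabla_w$ is the same estimate for the time-reversed diffusion, whose coefficients are also smooth.

By (5.3) and Doeblin's argument, $\sup|p_t-1|\le Ce^{-\gamma t}$ for $t\ge1$. In particular, (A) holds.

**Lemma 5.1.** For (5.2), $\mathcal M=\{\int\phi(V)\cdot dW:\phi\in L^2(\pi;\mathbb R^d)\}$. The model with unknown smooth drift is nonparametric.

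*Proof.* Let $M\in\mathcal M$, and write $M=\int\varphi_s\cdot dW_s$ by martingale representation. The bracket $[M,W]$ is additive. So for almost every $s$ we have $\varphi_s=\vartheta_s\xi$ almost surely, where $\xi=\limsup_kk[M,W]_{1/k}$ coordinatewise. Thus $\varphi_s$ is measurable with respect to both the past and the future of time $s$. The Markov property forces $\xi=\phi(V_0)$.

For smooth $\phi$, use the drift $\mu+T^{-1/2}\sigma\phi$. Doeblin's condition holds uniformly in $T$. This gives (A) with common constants, and convergence of the invariant laws in total variation. Girsanov's formula then gives the score $\int\phi(V)\cdot dW$. ∎

**Corollary 5.1.** For (5.2) with unknown drift, $\widehat P_Tf$ is efficient for every bounded $f$ of finite horizon if and only if $d\le3$. For $d\ge4$, the ratio of its asymptotic variance to the information bound is unbounded over such $f$.

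*Proof.* For $d\le3$, (5.3) gives (5.1). Apply Theorem 4.1 and Proposition 4.1.

For $d\ge4$, (5.3) gives $g(v,w)\ge c|v-w|^{2-d}$, so $\widehat P_T=\bar P_T$ by Theorem 3.2. Take a nonzero $a\in L^2(\mathcal F_{-1,0})$ that is centered given $V_0$, and put $f=\int_1^2\vartheta_sa\,dW_s^1$. Then
$$
\int_0^{T-2}\vartheta_tf\,dt=\int_0^T\vartheta_sa\,dW^1_s+O_{L^2}(1).
$$
So the asymptotic variance is $\mathbb Ea^2>0$, whereas $M^f=0$ by (4.1) and Lemma 5.1. Both variances are continuous in $f\in L^2(\mathcal F_{0,2})$ by (2.1). Truncating $f$ proves the claim. ∎

**Remark 5.1.** Symmetric stable-like processes of index $\alpha\in(0,2)$ on $\mathbb T^d$ satisfy $p_t\asymp\min(t^{-d/\alpha},t|v-w|^{-d-\alpha})$ for $t\le1$; see [4]. For them, Theorem 4.1 applies when $d<2\alpha$, and Theorem 3.2 applies when $d\ge2\alpha$.

## 6 Quasi-processes from discrete samples

### 6.1 The Eulerian shuffle

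We observe (5.2) at the times $kh$, and write $v_k=V_{kh}$ for $0\le k\le n$ and $T=nh$. Both coefficients are unknown. As in [18], we assume $h\to0$ and $T\to\infty$. We also assume $T^2h\ge1$, which can be arranged by discarding observations.

Partition the torus into cubes of side $\delta=\delta_n$, and let $[v]$ be the centre of the cube containing $v$.

**Definition 6.1.** A permutation $i$ of $\{0,\dots,n\}$ with $i(0)=0$ is *admissible* if $[v_{i(k-1)}]=[v_{i(k)-1}]$ for $1\le k\le n$. The *quasi-sample* is $v^*=(v_{i(0)},\dots,v_{i(n)})$, where $i$ is uniform among the admissible permutations.

In words, each observation must follow a point in the same cube as its original predecessor. Admissible permutations are the Eulerian trails from $[v_0]$ in the multigraph with edges $[v_{k-1}]\to[v_k]$. They can be sampled uniformly in polynomial expected time [11].

Let $f$ be a bounded Borel functional on càdlàg paths over $[0,S]$ that is continuous in the uniform norm at $\mathbb P$-almost every path. Let $f_h$ be its value on the step path $t\mapsto V_{h\lfloor t/h\rfloor}$. With $m=\lfloor S/h\rfloor$, put
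$$
\bar P_nf(v)=\frac1{n-m+1}\sum_{k=0}^{n-m}f_h(v_k,\dots,v_{k+m}).
$$
The estimator $P_n^*f$ is the average of $\bar P_nf(v^*)$ over $B_n$ conditionally independent quasi-samples. We require
$$
\textbf{(C)}\qquad T\delta^d/h^2\to\infty,\qquad T^2\delta^{d+2}/h^3\to0 .
$$
The first condition supplies enough near-intersections. The second makes the errors at the joints undetectable.

Eliminating $\delta$ shows that (C) can be met if and only if $T^{d-2}h^{4-d}\to0$. In that case $\delta\asymp(h^5/T^3)^{1/(2d+2)}$ works. So (C) can always be met for $d\le2$, can be met for $d=3$ exactly when $nh^2\to0$, and can never be met for $d\ge4$. Note that (C) implies $\delta^2/h\to0$.

**Theorem 6.1.** Assume (C), and let $B_n\to\infty$ at any rate. Then $d_{TV}(\mathcal L(v^*),\mathcal L(v))\to0$, and
$$
\sqrt T(P_n^*f-Pf_h)=\frac{M_T^f}{\sqrt T}+o_{L^1}(1)\ \leadsto\ N(0,\|M^f\|_{\mathcal M}^2).
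$$
If $\sqrt T(Pf_h-Pf)\to0$, then $P_n^*f$ is efficient for $Pf$, even among estimators that use the continuous record.

For Lipschitz $f$, the modulus of continuity of $V$ gives $|Pf_h-Pf|\le C\sqrt{h\log(1/h)}$. The last hypothesis then holds when $Th\log(1/h)\to0$.

### 6.2 Proof of Theorem 6.1

Call two samples equivalent if they have the same $v_0$ and the same multiset of pairs $([v_{k-1}],v_k)$. Almost surely the observations are distinct, and $v^*$ is uniform on the class of $v$. Let $\Gamma=\Gamma^n$ denote averaging over this class, and write $\mathbb E^*F=\mathbb E\Gamma F$ for expectation under the law of $v^*$.

**Lemma 6.1.** For large $n$ and every sample size $n'\le n$,
$$
\mathrm{KL}(\mathcal L(v^*)\,\|\,\mathcal L(v))\le CT^2\delta^{d+2}/h^3 .
$$

*Proof.* We write the proof for $n'=n$; the bounds only decrease for smaller samples. The density of $v$ with respect to $\pi^{\otimes(n+1)}$ is $\mathsf p(v)=\prod_kp_h(v_k,v_{k+1})$. Permutations of coordinates preserve the product measure, so $\Gamma$ is self-adjoint and $v^*$ has density $\Gamma\mathsf p$. By Jensen's inequality, $\int\Gamma\mathsf p\log\Gamma\mathsf p\le\int\mathsf p\log\mathsf p$. The relative entropy is therefore at most
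$$
\mathbb E\log\frac{\mathsf p(v)}{\mathsf p(v^*)}=\mathbb E\sum_{k=0}^{n-1}\{\log p_h(v_k,v_{k+1})-\log p_h(v_{k'},v_{k+1})\}.\tag{6.1}
$$
Here $k'$ is the index placed immediately before $k+1$. The map $k\mapsto k'$ is injective, $k'\ne k+1$, and $[v_{k'}]=[v_k]$.

Condition on all the cubes $[v_k]$ and on the permutation. Given the cubes, the permutation is independent of $v$. Put
$$
\zeta_k=1+h^{-1/2}\big(|[v_k]-[v_{k-1}]|+|[v_{k+1}]-[v_k]|\big),
$$
omitting undefined terms. By (5.4) and $\delta\le\sqrt h$, moving $v_k$ within its cube changes each adjacent term $\log p_h$ by at most $C\zeta_k\delta/\sqrt h$.

Suppose $k'\ne k$, and condition also on all coordinates other than $v_k$ and $v_{k'}$. The logarithm of the density of this pair, with respect to $\pi\otimes\pi$ conditioned on their common cube, has oscillation at most $C(\zeta_k+\zeta_{k'})\delta/\sqrt h$. The law of the pair is thus within this total variation distance of a symmetric law.

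The $k$th summand of (6.1) is antisymmetric in $(v_k,v_{k'})$ and bounded by $C\zeta_k\delta/\sqrt h$. Its conditional mean is therefore at most $C(\zeta_k^2+\zeta_{k'}^2)\delta^2/h$. Hence (6.1) is at most
$$
C\frac{\delta^2}h\sum_{j\ne k}\mathbb E\big[\zeta_k^2\,1_{\{[v_j]=[v_k]\}}\big].
$$

Each expectation is at most $C\delta^d(1\wedge|j-k|h)^{-d/2}$. For $j\ge k+2$, condition on the past at index $k+1$ and use (5.3), which also gives $\mathbb E\zeta_k^2\le C$. For $j=k+1$, the forward term of $\zeta_k$ vanishes on the event, and we condition at index $k$. For $j<k$, reverse time.

Since $d\le3$ and $T^2h\ge1$, the sum over $j$ is at most $C\delta^d(n+h^{-3/2})\le Cn\delta^d$. Summing over $k$ proves the lemma. ∎

Pinsker's inequality now gives the first assertion of the theorem.

Call a sequence $R_n=R_n(v)$ *sub-Gaussian* if $\mathbb E\exp(R_n^2/C)\le2$ for some $C$ and all $n$. For such a sequence, the entropy inequality and Lemma 6.1 bound $\mathbb E^*R_n^2$. Truncation and convergence in total variation then give
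$$
\sup_n\mathbb E^*R_n^2<\infty,\qquad\mathbb E|\Gamma R_n|\le\mathbb E^*|R_n|\le\mathbb E|R_n|+o(1).\tag{6.2}
$$

For $a,b$ as in Lemma 4.1, put
$$
a^h=\mathbb E[a\mid V_{-kh},\,0\le kh\le S],\qquad b^h=\mathbb E[b\mid V_{kh},\,0<kh\le S].
$$
These converge to $a$ and $b$ in $L^2$, as one sees by approximating with continuous functions of finitely many coordinates. Note that $a^h$ is exactly centered given $V_0$, and that $b^h$ does not involve $v_0$.

**Lemma 6.2.** For every $\epsilon>0$, $\max_{\epsilon n\le n'\le n}\|\Gamma^{n'}b^h\|\to0$.

*Proof.* Take any sequence $n'$ in this range, and write $T$ for $n'h$. Condition (C) still holds. Let $Z=\operatorname{sign}\Gamma^{n'}b^h$, which is constant on classes. By Lemma 6.1,
$$
\mathbb E|\Gamma^{n'}b^h|=\mathbb E^*[Zb^h]=\mathbb E[Zb^h]+o(1).
$$

Let $s$ be uniform on the grid points of the box in the proof of Theorem 3.1. Let $\kappa$ be the kernel of the partition into cubes, and define
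$$
\mathbb Q_s=\kappa(V_{s_1},V_{s_3})\,\kappa(V_{s_2},V_{s_4})\,\mathbb P .
$$
The masses of these measures are bounded, since $p_t\le C$ for $t\ge1$. Where the weight is nonzero, exchanging the observations in $(s_1,s_2]$ with those in $(s_3,s_4]$ is admissible. The exchange preserves $Z$ and turns $\vartheta_{s_1}b^h$ into $\vartheta_{s_3}b^h$.

In the density of $\mathbb Q_s$, replace each factor $p_h(V_{s_i},V_{s_i+h})$ by $p_h([V_{s_i}],V_{s_i+h})$. The exchange maps the modified measure for $s$ exactly to the modified measure for $s^*$. By (5.3) and (5.4),
$$
\int|p_h(v,w)-p_h([v],w)|\,\pi(dw)\le C\delta/\sqrt h .
$$
Make the replacements one at a time and integrate out the other coordinates. The long stretches between cuts have bounded transition densities, and $\iint\kappa\,d\pi\,d\pi=1$. So the modification changes $\mathbb Q_s$ by $O(\delta/\sqrt h)$ in total variation.

Averaging over $s$, we obtain
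$$
\mathbb E[Z\,K_{I_1,I_3}(b^h,1)\,K_{I_4,I_2}(1,1)]=\mathbb E[Z\,K_{I_1,I_3}(1,b^h)\,K_{I_4,I_2}(1,1)]+o(1).\tag{6.3}
$$
Here the counts use the grid measure $\lambda$ and are evaluated on the single observed path.

The joint law of the four windows has a bounded density with respect to $\Lambda$. So Lemma 3.1 remains valid, up to a constant, for these counts. Since $\|\mathsf P_t\|_{HS}\le Ct^{-d/4}$ for $t\le1$ and $d\le3$,
$$
\|\Pi G_\lambda\Pi\|_{HS}\le h\delta^{-d/2}+Ch\sum_{1\le k\le1/h}(kh)^{-d/4}\le h\delta^{-d/2}+C=o(\sqrt T),
$$
by the first part of (C).

Thus, in $L^2$, $K_{I_4,I_2}(1,1)\to1$. Also $K_{I_1,I_3}(1,b^h)\to0$, because $\mathbb E[b^h\mid V_0]\to0$. Finally, $K_{I_1,I_3}(b^h,1)$ differs by $o(1)$ from the grid average of $\vartheta_rb^h$ over $[0,\eta]$. It follows from (6.3) that
$$
\limsup\mathbb E[Zb^h]\le\sup_{r\le\eta}\|\vartheta_rb-b\|.
$$
Let $\eta\downarrow0$. As $|\Gamma^{n'}b^h|\le1$, convergence in $L^1$ gives the claim. ∎

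*Proof of Theorem 6.1.* Put $\Xi_n=\sqrt T(\bar P_nf-Pf_h)$. Since $f_h\to f$ in $L^2$, (2.1) gives
$$
\Xi_n=T^{-1/2}\int_0^{T-S}(\vartheta_tf-Pf)\,dt+o_{L^2}(1).
$$
The Doob martingale of $\sqrt T\,\Xi_n$ at integer times has bounded increments, by uniform ergodicity. So $\Xi_n$ is sub-Gaussian. Fix $\varepsilon>0$, and take $\ell$ and the pairs $(a_i,b_i)$ from Lemma 4.1.

*The additive part.* By Lemma 5.1 and a partition of unity, there are finitely many smooth functions $u_r,w_r$ such that
$$
M'=\sum_r\int u_r(V)\,\nabla w_r(V)^\top\sigma(V)\,dW
$$
satisfies $\|M'-M^f\|_{\mathcal M}\le\varepsilon$. Put
$$
D_n=T^{-1/2}\sum_r\sum_{j=1}^nu_r([v_{j-1}])\{w_r(v_j)-\mathsf P_hw_r(v_{j-1})\}.
$$
By Itô's formula, the expression in braces equals
$$
\int_{(j-1)h}^{jh}\nabla\mathsf P_{jh-t}w_r(V_t)^\top\sigma(V_t)\,dW_t ,
$$
and $\nabla\mathsf P_tw_r\to\nabla w_r$ uniformly as $t\downarrow0$. Hence $D_n$ is sub-Gaussian and $D_n=M_T'/\sqrt T+o_{L^2}(1)$.

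An admissible permutation preserves both $\sum_{j=1}^nu_r([v_{j-1}])w_r(v_j)$ and $\sum_{j=0}^nu_r([v_j])\mathsf P_hw_r(v_j)$. Therefore
$$
|\Gamma D_n-D_n|\le CT^{-1/2}.\tag{6.4}
$$

*The products.* Put $\tau_k=h\lfloor k\ell/h\rfloor$ and $H_{ik}=\vartheta_{\tau_k}(\Gamma^{n-\tau_k/h}b_i^h)$. Define
$$
Y_n=T^{-1/2}\sum_{i,k}\vartheta_{\tau_k}(a_i^hb_i^h),\qquad\widetilde Y_n=T^{-1/2}\sum_{i,k}(\vartheta_{\tau_k}a_i^h)H_{ik}.
$$
The admissible rearrangements that fix the observations up to time $\tau_k$ define a finer equivalence relation. Averaging over it first shows that $\Gamma Y_n=\Gamma\widetilde Y_n$.

By Lemma 4.2, both sequences are sub-Gaussian. By Lemmas 4.2 and 6.2, $\|\widetilde Y_n\|\to0$. By the discrete form of (2.1), $Y_n$ differs from $T^{-1/2}\sum_{i,k}\vartheta_{k\ell}(a_ib_i)$ by $o_{L^2}(1)$.

*Conclusion.* The sequence $R_n=\Xi_n-D_n-Y_n+\widetilde Y_n$ is sub-Gaussian, and $\limsup\|R_n\|\le2\varepsilon$ by (4.2). Since $\Gamma\Xi_n=\Gamma D_n+\Gamma R_n$, (6.2) and (6.4) give
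$$
\limsup_{n\to\infty}\mathbb E|\Gamma\Xi_n-M_T^f/\sqrt T|\le3\varepsilon .
$$
The Monte Carlo error satisfies
$$
\mathbb E|\sqrt T(P_n^*f-Pf_h)-\Gamma\Xi_n|^2\le\mathbb E^*\Xi_n^2/B_n\to0
$$
by (6.2). As $\varepsilon$ is arbitrary, the expansion follows. Efficiency follows from Proposition 4.1 and Lemma 5.1. ∎

**Corollary 6.1.** Assume the hypotheses of Theorem 6.1, and let $f_\theta$ be as in Corollary 4.1. Suppose that $f_\theta$ and its first two $\theta$-derivatives are continuous at almost every path, and that $\sqrt T\,P(\nabla f_{\theta_0})_h\to0$. Use the same quasi-samples for all $\theta$. Then every measurable minimizer of $P_n^*f_\theta$ has the limit in Corollary 4.1 and is efficient.

*Proof.* Repeat the proof of Corollary 4.1 with Theorem 6.1 in place of Theorem 4.1. ∎

## 7 Concluding remarks

Exchangeable increments are not essential to the quasi-process method. It is enough that the state of the process meets itself. Under (A) and (B), reassembling the path removes all the variance of a time average that the Markov property allows one to remove. For diffusions this is possible up to dimension three, where it can also be carried out by permuting discrete observations.

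Several limits of these results should be kept in mind. The threshold concerns shuffling, and does not exclude efficient estimators of another kind when $d\ge4$. Condition (C) is proved sufficient but not necessary. The discrete-sample theorem covers smooth periodic diffusions, and its discretization bias must be controlled separately for barrier functionals. A discrete-sample version for a latent volatility remains open.
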